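# Almost Linear Time LoRA Gradients from Loss Evaluations Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Hu, Su, Kuo, Song and Liu that, under norm bounds, the gradients of Low-Rank Adaptation (LoRA) for an attention head can be approximated in almost linear time. On sequences of length $L$, their setting has only $L^{o(1)}$ trainable numbers, so we can afford one difference quotient for each. The proof needs only a truncated exponential series to evaluate the loss and a bound on one second derivative. It uses no formula for the gradient, and it treats partial and full adaptation together.

We also clarify the normalization in the theorem. We prove it whenever the attention scores are $o(\log L)$. This includes the stated norm bounds under the $1/d$ scaling on which the original proof depends. Without that scaling, the statement would refute the Orthogonal Vectors conjecture.

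## 1 Introduction

We revisit the cost of fine-tuning an attention head with Low-Rank Adaptation [HSW+22]. Direct backpropagation takes time quadratic in the sequence length $L$. The main result of Hu, Su, Kuo, Song and Liu [HSK+25, Theorems 3.1 and 4.1] lowers this to $L^{1+o(1)}$, at inverse polynomial accuracy, when queries and keys have small entries. The objective is the following.

**Definition 1.1 (LoRA Loss).** Let $X^{(Q)},X^{(K)},X^{(V)}\in\mathbb R^{L\times d}$ be inputs, $Y\in\mathbb R^{L\times d}$ a label, $\alpha\in\mathbb R$ a scale and $\beta>0$ an inverse temperature. For $\mu=Q,K,V$, let $W_\mu^\star\in\mathbb R^{d\times d}$ be frozen, and let $B_\mu\in\mathbb R^{d\times r}$ and $A_\mu\in\mathbb R^{r\times d}$ be trainable. Set $W_\mu=W_\mu^\star+\frac{\alpha}{r}B_\mu A_\mu$ and
$$
Q=X^{(Q)}W_Q,\qquad K=X^{(K)}W_K,\qquad V=X^{(V)}W_V,\qquad S=\beta QK^\top .
$$
We call the entries of $S$ the *scores*. With $\theta\in\mathbb R^{6dr}$ listing all adapter entries, the loss is
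$$
\mathcal L(\theta)=\tfrac12\,\|\mathrm{Softmax}(S)\,V-Y\|_F^2,\qquad \mathrm{Softmax}(S)_{ij}=\frac{e^{S_{ij}}}{\sum_l e^{S_{il}}}.
$$

**Problem 1 ($\mathsf{ALoRAGC}(L,d,r,\epsilon)$, [HSK+25]).** Given these data in $O(\log L)$-bit encoding, output $\widetilde G\in\mathbb R^{6dr}$ with $\|\widetilde G-\nabla\mathcal L(\theta)\|_\infty\le\epsilon$.

The proof in [HSK+25] derives the gradient with Kronecker products and carries a low-rank approximation through five intermediate matrices. It then repeats the construction to include the key adapters. The shortest alternative we know uses a reduction of Gupta et al. [GHS+25]. That reduction also starts from a gradient formula and approximates it term by term. We start from a count instead.

> When $d=O(\log L)$ and $r=L^{o(1)}$, the vector $\theta$ has $L^{o(1)}$ entries. An almost linear time algorithm can therefore re-evaluate the loss once for every entry.

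**Question 1.** Do approximate values of the loss suffice to solve Problem 1?

**Contributions.**

- **A Proof by Difference Quotients.** We answer Question 1 positively, with two elementary lemmas that we prove in full.

  **Theorem 1.1 (Informal Version of Theorem 3.1).** If the scores are $o(\log L)$, then $6dr+1$ approximate loss evaluations give all six adapter gradients in $L^{1+o(1)}$ time.

  The partial and full adaptation theorems of [HSK+25] follow by substitution (Corollary 4.1).

- **The Role of the Normalization.** The hypothesis of [HSK+25] is $\|Q\|_\infty,\|K\|_\infty=o(\sqrt{\log L})$. That paper treats $\beta$ as immaterial and sets $\beta=1$. However, its proof imports a result of Alman and Song [AS23] that is stated for $\beta=1/d$. We prove the theorem for $\beta=1/d$, with the same ranges of dimension, rank, norm and accuracy.

  We do not prove the literal $\beta=1$ reading. Under that reading the imported lemma is false (Remark 5.1), and the theorem would have the following consequence.

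  **Theorem 1.2 (Informal Version of Theorem 5.1).** An almost linear time algorithm for $\beta=1$ and $\|Q\|_\infty,\|K\|_\infty\le1$ would count orthogonal pairs of vectors in logarithmic dimension in almost linear time.

**Organization.** Section 2 fixes the model of computation. Section 3 proves the main result, and Section 4 specializes it. Section 5 concerns the normalization and is not used in the main proof. Section 6 concludes. Appendix A discusses related works, and Appendices B and C contain the remaining proofs.

**Notations.** Logarithms are natural. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. The rows of $Q$ and $K$ are $q_i$ and $k_j$. For a multi-index $\nu\in\mathbb Z_{\ge0}^d$, we write $|\nu|=\sum_l\nu_l$, $\nu!=\prod_l\nu_l!$ and $x^\nu=\prod_l x_l^{\nu_l}$. Asymptotic inequalities are meant for sufficiently large $L$.

## 2 Preliminaries and Problem Setup

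Throughout, $d=O(\log L)$ and $r=L^{o(1)}$.

**Encoding.** We read $O(\log L)$-bit encoding in the fixed-point sense. All inputs, including $\beta$ and $\alpha/r$, are rationals of magnitude at most $\mathrm{poly}(L)$ with a common denominator at most $\mathrm{poly}(L)$. Our time bounds hold for both arithmetic operations and bit operations.

**Moving One Adapter Entry.** Each entry of $\theta$ occurs in only one of $W_Q,W_K,W_V$, and it occurs affinely. Hence, for a standard basis vector $u\in\mathbb R^{6dr}$, there are matrices $\dot S,\dot V$ independent of $t$ such that
$$
S(\theta+tu)=S+t\dot S,\qquad V(\theta+tu)=V+t\dot V. \tag{2.1}
$$
The algorithm never computes these slopes. We only need a number $1\le M\le\mathrm{poly}(L)$ such that, for every $u$ and every $t\in[0,1]$,
$$
\|Y\|_\infty,\ \ \|\dot S\|_\infty,\ \ \|\dot V\|_\infty,\ \ \|V+t\dot V\|_\infty\ \le\ M. \tag{2.2}
$$
To get one, let $U\ge2$ bound $d$, $r$ and the magnitudes of all inputs. For $t\in[0,1]$, the entries of $W_\mu$ are bounded by $U+2U^4\le U^6$. Those of $Q,K,V$ are then bounded by $U^8$, and those of $S$ by $U^{18}$. A slope is the difference of the values at $t=1$ and $t=0$, so $M=U^{19}$ works.

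**Remark 2.1.** Definition 1.1 covers self-attention and cross-attention. For a dataset of $N$ sequences, averaging the individual answers preserves the error bound and multiplies the time by $N$.

## 3 Almost Linear Time LoRA Gradients

**Overview of the Proof.**

- **Step 1.** Approximate the loss in almost linear time: Lemma 3.1.
- **Step 2.** Bound its second derivative along each coordinate: Lemma 3.2.
- **Step 3.** Take difference quotients with an inverse polynomial step: Theorem 3.1.

**Step 1.** The first lemma is essentially the forward-pass theorem of [AS23]. We reprove it using only the Taylor series.

**Lemma 3.1 (Approximate the Loss).** Let $\eta=1/\mathrm{poly}(L)$. Given a bound $R=o(\log L)$ on $\|S\|_\infty$, one can compute $\mathcal L(\theta)$ within $\eta$ in $L^{1+o(1)}$ time.

*Proof Sketch.* Cut the exponential series at a suitable degree $o(\log L)$. Only $L^{o(1)}$ monomials in $d$ variables remain, and each is summed over the keys just once. The full proof is in Appendix B.1. ∎

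**Step 2.** The second lemma does not require small scores.

**Lemma 3.2 (Bound the Curvature).** For every standard basis vector $u$, the function $\ell(t)=\mathcal L(\theta+tu)$ satisfies $|\ell''(t)|\le25LdM^4$ on $[0,1]$.

*Proof Sketch.* Each row of the softmax is a probability vector. By (2.1) and (2.2), its first two derivatives have $1$-norm at most $2M$ and $4M^2$. The full proof is in Appendix B.2. ∎

**Step 3.** The two lemmas give the algorithm.

**Theorem 3.1 (Main Result: Almost Linear Time $\mathsf{ALoRAGC}$).** Let $d=O(\log L)$, $r=L^{o(1)}$ and $\epsilon=1/\mathrm{poly}(L)$. Given a bound $R=o(\log L)$ on $\|S\|_\infty$, a deterministic algorithm solves $\mathsf{ALoRAGC}(L,d,r,\epsilon)$ in $L^{1+o(1)}$ time.

*Proof.* Assume $\epsilon\le1$, and set
$$
h=\frac{1}{\lceil 25LdM^4/\epsilon\rceil},\qquad \eta=\frac{\epsilon h}{4}.
$$
Both are inverse polynomial in $L$. For each standard basis vector $u$, the point $\theta+hu$ has an $O(\log L)$-bit encoding. By (2.1) and (2.2), its scores are bounded by $R+hM\le R+1=o(\log L)$. So Lemma 3.1 gives estimates $\widetilde{\mathcal L}(\theta)$ and $\widetilde{\mathcal L}(\theta+hu)$ with error at most $\eta$. Output
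$$
\widetilde G_u=\frac{\widetilde{\mathcal L}(\theta+hu)-\widetilde{\mathcal L}(\theta)}{h}.
$$
The required partial derivative is $\ell'(0)$. By Taylor's theorem and Lemma 3.2,
$$
|\widetilde G_u-\ell'(0)|\ \le\ \frac{2\eta}{h}+\frac h2\cdot25LdM^4\ \le\ \epsilon .
$$
There are $6dr+1=L^{o(1)}$ evaluations, each taking $L^{1+o(1)}$ time. ∎

## 4 Special and General Cases: Partial and Full Adaptation

We now recover the two statements of [HSK+25], in the notation of that paper.

**Corollary 4.1 (Theorems 3.1 and 4.1 of [HSK+25], with $\beta=1/d$).** Let $d=O(\log L)$, $r=L^{o(1)}$, $\beta=1/d$ and $\Gamma=o(\sqrt{\log L})$. In each case below, all adapter gradients can be computed within $1/\mathrm{poly}(L)$ in $L^{1+o(1)}$ time.

- **(C1) Adapting $W_Q,W_V$.** Assume $\|C^{(1)}W\|_\infty\le\Gamma$ and $\|C^{(2)}\|_\infty\le\Gamma$, where
$$
C^{(1)}=\tfrac{\alpha}{r}X^{(Q)},\qquad W=\tfrac r\alpha W_Q^\star+B_QA_Q,\qquad C^{(2)}=X^{(K)}W_K^\star .
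$$
- **(C2) Adapting $W_Q,W_K,W_V$.** Assume $\|C_Q^{(1)}W_Q\|_\infty\le\Gamma$ and $\|C_Q^{(2)}\|_\infty\le\Gamma$, where
$$
C_Q^{(1)}=X^{(Q)},\qquad C_Q^{(2)}=X^{(K)}W_K .
$$

*Proof.* In (C1), set the key adapters to zero. In both cases, the two bounded matrices are exactly $Q$ and $K$. Hence $\|S\|_\infty\le\beta d\,\Gamma^2=\Gamma^2=o(\log L)$, and Theorem 3.1 applies. ∎

**Remark 4.1 (Fewer Hypotheses, More Gradients).** For (C2), [HSK+25] assume a second pair of norm bounds to handle the key gradients. These are not needed here. Their formal theorems also keep $W_V$ fixed, whereas Corollary 4.1 includes the gradients in $A_V$ and $B_V$.

**Remark 4.2 (Unscaled Scores).** Theorem 3.1 holds for every $\beta$. With $\beta=1$ it applies, by Cauchy–Schwarz, whenever the rows of $Q$ and $K$ have Euclidean norm $o(\sqrt{\log L})$.

## 5 Normalization and the Phase Transition in Efficiency

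This section explains why $\beta=1/d$ cannot be replaced by $\beta=1$ in Corollary 4.1.

**Remark 5.1 (No Low-Rank Approximation at $\beta=1$).** Lemma 3.3 of [HSK+25] asserts that $\mathrm{Softmax}(QK^\top)$ has approximations of rank $L^{o(1)}$ with inverse polynomial entrywise error when $\|Q\|_\infty,\|K\|_\infty=o(\sqrt{\log L})$. Without the factor $1/d$, this fails.

Take $L=2^d$, and let the rows of $Q=K$ list $\{\pm1\}^d$. Then
$$
\mathrm{Softmax}(QK^\top)=\left[\frac1{e+e^{-1}}\begin{pmatrix}e&e^{-1}\\ e^{-1}&e\end{pmatrix}\right]^{\otimes d}.
$$
Its least singular value is $(\tanh1)^d>1/L$. An entrywise perturbation of size at most $L^{-2}$ has spectral norm at most $1/L$. Every such approximation therefore has rank $L$.

For general algorithms, we use the Orthogonal Vectors (OV) conjecture.

**Hypothesis 1 (OV Conjecture).** For every $\delta>0$ there is $c>0$ for which the following problem has no $O(n^{2-\delta})$ time algorithm. Given $a_1,\dots,a_n,b_1,\dots,b_n\in\{0,1\}^m$ with $m\le c\log n$, decide whether $\langle a_i,b_j\rangle=0$ for some $i,j$.

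The Strong Exponential Time Hypothesis, which [HSK+25] assume for their lower bound, implies this conjecture [Wil05]. Refutations of that stronger hypothesis were announced in October 2026 (see [Gas26]), but they are not known to refute the OV conjecture [Chu26, Section 1.1]. The following reduction is unconditional.

**Theorem 5.1 (Unscaled Gradients Count Orthogonal Pairs).** Fix $c>0$, and consider two lists of $n$ vectors in $\{0,1\}^m$ with $1\le m\le c\log n$. Counting their orthogonal pairs reduces, in $n\,\mathrm{polylog}(n)$ time, to $m+1$ instances of Problem 1 with
$$
L=n+1,\quad d=O(\log L),\quad r=1,\quad\epsilon=1,\quad Y=0,\quad\beta=1,\quad\|Q\|_\infty,\|K\|_\infty\le1 .
$$
The same holds with $\beta=1/d$ and $\|Q\|_\infty,\|K\|_\infty\le\sqrt d$. The constants in the dimension and the encoding length depend on $c$.

*Proof Sketch.* One gradient entry reveals an approximate value of the polynomial $\sum_{i,j}x^{\langle a_i,b_j\rangle}$. Interpolation recovers its constant term. The full proof is in Appendix C. ∎

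Thus, under Hypothesis 1, Corollary 4.1 becomes false if we set $\beta=1$. It also becomes false if we keep $\beta=1/d$ and relax $o(\sqrt{\log L})$ to $O(\sqrt{\log L})$.

## 6 Discussion and Concluding Remarks

The almost linear time theorem for LoRA follows from three facts: the loss is cheap to approximate, its curvature is polynomially bounded, and it has few parameters. The norm bounds are used only for the first.

**Remark 6.1 (What the Proof Removes).** The routes through [HSK+25] and [GHS+25] both need a fast forward pass, as ours does. In addition, each needs:

1. an explicit formula for the attention gradient;
2. a way to evaluate its terms without forming $L\times L$ matrices;
3. an error analysis for those terms;
4. a chain rule leading to the adapters.

Lemma 3.2 and one application of Taylor's theorem replace all four, for the six adapter matrices at once. In the forward pass, the Taylor polynomial replaces the optimal-degree approximation of [AA22] used in [AS23].

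**Limitations.** Our algorithm makes $6dr+1$ forward evaluations, compared with $O(d)$ in [GHS+25]. It also evaluates the loss more accurately than the requested gradient. Both costs are absorbed in $L^{o(1)}$, but we do not propose the method as a practical replacement for backpropagation.

# Appendix

## A Related Works

**Fast Attention.** Alman and Song [AS23] proved the almost linear time bound for the forward pass. Lemma 3.1 follows their plan: approximate the exponential with small relative error, expand into monomials, and normalize. Truncated Taylor series were used earlier for Gaussian kernels [CKS11] and for attention [DWH23]. We claim no novelty for this lemma.

**Fast Attention Gradients.** The chain of low-rank approximations originates in [AS24]. It was adapted to LoRA [HSK+25], to multiple layers [LSS+24] and to rotary embeddings [CHL+24]. The closest work to ours is [GHS+25], which already reduces the attention gradient to forward computations. It does so by regrouping the formula of [AS24]. Our reduction uses only values of the scalar loss.

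**Gradients from Function Values.** The error bound for a difference quotient of noisy values is classical; see [BCCS22]. Malladi et al. [MGN+23] fine-tune language models, including with LoRA, by differences along random directions. Alman and Song [AS24] bound a second derivative of the attention loss, much as in Lemma 3.2, for the opposite reduction: their lower bound recovers forward information from gradients. Our contribution is the observation that coordinate differences already prove the upper bound.

**Fine-Grained Hardness.** Hardness of attention gradients for large entries appears in [AS24] and, for LoRA, in [HSK+25, Theorem 5.1]. Gupta et al. [GHS+25] prove that the unscaled forward pass is hard with constant entries in logarithmic dimension. Theorem 5.1 is a counterpart for LoRA gradients. Recovering pair counts from kernel sums at several scales is a known technique; see [ACSS20].

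## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

**Truncation.** We may assume $R\ge1$. Write $R=e^{-\kappa^2}\log L$ with $\kappa>0$. Then $\kappa\to\infty$ and $\kappa^2\le\log\log L$. Choose an integer $g$ and define $P$ by
$$
\frac{\log L}{\kappa}\le g\le\frac{2\log L}{\kappa},\qquad P(x)=\sum_{s<g}\frac{x^s}{s!}.
$$
We have $eR/g\le e\kappa e^{-\kappa^2}\le e^{-\kappa^2/2}$. For $|x|\le R$, the Lagrange remainder and $g!\ge(g/e)^g$ give
$$
\frac{|P(x)-e^x|}{e^x}\ \le\ \frac{e^RR^g}{g!}\ \le\ L\left(\frac{eR}{g}\right)^g\ \le\ L^{1-\kappa/2}=:\delta. \tag{B.1}
$$
Note that $\delta$ is eventually smaller than any inverse polynomial in $L$.

**Approximation Error.** Fix a row index $i$ and a column $v$ of $V$. Put $w_j=e^{S_{ij}}$ and $\widetilde w_j=P(S_{ij})$. The exact output entry and our estimate are
$$
z=\frac{\sum_jw_jv_j}{\sum_jw_j},\qquad \widetilde z=\frac{\sum_j\widetilde w_jv_j}{\sum_j\widetilde w_j}.
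$$
All weights are positive by (B.1), so $z,\widetilde z\in[-M,M]$. Since $\sum_jw_j(v_j-z)=0$,
$$
|\widetilde z-z|=\frac{\left|\sum_j(\widetilde w_j-w_j)(v_j-z)\right|}{\sum_j\widetilde w_j}\le\frac{2M\delta}{1-\delta}\le4M\delta .
$$
For $|y|\le M$, the map $z\mapsto\frac12(z-y)^2$ is $2M$-Lipschitz on $[-M,M]$. Replacing all $Ld$ output entries by their estimates therefore changes the loss by at most $8LdM^2\delta\le\eta/2$.

**Running Time.** Forming $Q,K,V$ takes $O(d^2r+Ld^2)$ operations. By the multinomial theorem,
$$
\sum_jP(S_{ij})\,v_j=\sum_{|\nu|<g}\frac{(\beta q_i)^\nu}{\nu!}\Big(\sum_jk_j^\nu\,v_j\Big). \tag{B.2}
$$
Since $d/g=O(\kappa)$, the number of multi-indices is at most
$$
\binom{d+g}{g}\le\big(e(1+d/g)\big)^g\le L^{O((\log\kappa)/\kappa)}=L^{o(1)} .
$$
The inner sums in (B.2) do not depend on $i$. Computing them once gives (B.2) for all $i$ in $L^{1+o(1)}$ operations. Do this for the $d$ columns of $V$ and for the all-ones vector. This yields the numerator and denominator of every $\widetilde z$.

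For the bit cost, note that every $\nu!$ divides $g!$. Over a common denominator, (B.2) is thus an exact computation with integers of $O(g\log L)=O(\log^2L)$ bits. Round each quotient $\widetilde z$ toward zero to $O(\log L)$ bits, with error at most $\eta/(4LdM)$. This changes the loss by at most a further $\eta/2$. ∎

### B.2 Proof of Lemma 3.2

Let $p(t)$ be row $i$ of $\mathrm{Softmax}(S+t\dot S)$. Put $c_j=\dot S_{ij}-\sum_lp_l\dot S_{il}$, so that $|c_j|\le2M$ and $\sum_jp_jc_j=0$. Differentiating gives
$$
p_j'=p_jc_j,\qquad p_j''=p_j\Big(c_j^2-\sum_lp_lc_l^2\Big).
$$
The bracket is a difference of two numbers in $[0,4M^2]$. Hence
$$
\|p\|_1=1,\qquad \|p'\|_1\le2M,\qquad \|p''\|_1\le4M^2 .
$$

An output entry has the form $z=\langle p,v\rangle$, where $v(t)$ is a column of $V+t\dot V$. By (2.2) and $v''=0$,
$$
|z|\le M,\qquad |z'|\le2M^2+M\le3M^2,\qquad |z''|\le4M^3+4M^2\le8M^3 .
$$
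Let $y$ be the matching entry of $Y$. Its contribution to $\ell''$ is $(z')^2+(z-y)z''$, which has magnitude at most $9M^4+16M^4$. Summing over the $Ld$ entries proves the lemma. ∎

## C Proof of Theorem 5.1

The polynomial $F(x)=\sum_{i,j\le n}x^{\langle a_i,b_j\rangle}$ has degree at most $m$. Its constant term $F(0)$ is the number of orthogonal pairs.

**The Instances.** Choose positive integers $T=O(\log n)$ and $H\le\mathrm{poly}(n)$ such that $d=m+T$ is a perfect square and
$$
e^T\ge24\cdot15^m n^3,\qquad H^2\ge8\cdot15^m e^T .
$$
For each $\tau\in\{0,\frac1m,\dots,1\}$, build the following instance with $L=n+1$, $r=\alpha=\beta=1$ and $Y=0$.

- Row $i\le n$ of $X^{(Q)}$ is $(a_i,\mathbf 1_T)$, and row $L$ is zero.
- Row $j\le n$ of $X^{(K)}$ is $(-\tau b_j,\mathbf 0_T)$, and row $L$ is $(\mathbf 0_m,\mathbf 1_T)$.
- The only nonzero entry of $X^{(V)}$ is $H$, in position $(L,1)$.
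- All frozen weights equal $I_d$. All adapters are zero except $A_Q=(0,\dots,0,1)$.

Then $\|Q\|_\infty,\|K\|_\infty\le1$.

**One Gradient Entry.** Move the last entry of $B_Q$ from $0$ to $t$. For $i,j\le n$, the scores become $S_{ij}=-\tau\langle a_i,b_j\rangle$ and $S_{iL}=T+t$. Row $L$ of $S$ stays zero. Put
$$
\sigma_i=e^{-T}\sum_{j\le n}e^{-\tau\langle a_i,b_j\rangle}\le ne^{-T}.
$$
The loss and its derivative at zero are
$$
\ell(t)=\frac{H^2}{2L^2}+\frac{H^2}{2}\sum_{i\le n}(1+\sigma_ie^{-t})^{-2},\qquad \ell'(0)=H^2\sum_{i\le n}\frac{\sigma_i}{(1+\sigma_i)^3}.
$$
For $\sigma\ge0$ we have $0\le\sigma-\sigma(1+\sigma)^{-3}\le3\sigma^2$. Also, $e^T\sum_i\sigma_i=F(e^{-\tau})$. So any $G_\tau$ within $1$ of $\ell'(0)$ satisfies
$$
\left|\frac{e^TG_\tau}{H^2}-F(e^{-\tau})\right|\le\frac{e^T}{H^2}+3n^3e^{-T}\le\frac{15^{-m}}4. \tag{C.1}
$$

**Interpolation.** The nodes $x_s=e^{-s/m}$, for $0\le s\le m$, lie in $[1/e,1]$ and satisfy $|x_s-x_l|\ge|s-l|/(em)$. Lagrange's formula gives
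$$
F(0)=\sum_{s=0}^m\lambda_sF(x_s),\qquad\lambda_s=\prod_{l\ne s}\frac{x_l}{x_l-x_s},
$$
and the coefficients satisfy
$$
\sum_s|\lambda_s|\le\sum_s\frac{(em)^m}{s!\,(m-s)!}=\frac{(2em)^m}{m!}\le(2e^2)^m<15^m .
$$
By (C.1), the number $e^TH^{-2}\sum_s\lambda_sG_{s/m}$ is within $1/4$ of the integer $F(0)$. Evaluate it within $1/8$, which takes $\mathrm{polylog}(n)$ time, and round to the nearest integer.

Finally, multiplying $X^{(Q)}$ and $X^{(K)}$ by the integer $\sqrt d$ and setting $\beta=1/d$ leaves every score unchanged for every $t$. This proves the second assertion. ∎
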